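# A short proof of the existence theorem for vector equilibrium problems given by a sum of two functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Kassay and Miholca on the weak vector equilibrium problem for a sum $g+h$, where $g$ is essentially quasimonotone, the summands satisfy separate convexity, semicontinuity and diagonal conditions, and the sum is coercive. The proof inserts one vector between the values of $h$ and $-g$ and then applies Brouwer's fixed point theorem on a simplex. It also shows that the hypothesis $g(x,x)\in -K$ can be removed from that theorem. Their existence result in reflexive Banach spaces follows in a few lines.

**Keywords** Vector equilibrium problem · Essentially quasimonotone bifunction · $K$-semicontinuous function · Coercivity condition · Brouwer's fixed point theorem

## 1 Introduction

Let $X$ and $Y$ be real topological vector spaces, $A\subset X$ a nonempty convex set, and $K\subset Y$ a proper convex cone with nonempty interior. The *weak vector equilibrium problem* for a bifunction $f:A\times A\to Y$ asks for a point $x\in A$ with

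$$\text{(VEP)}\qquad f(x,y)\notin-\operatorname{int}K\quad\text{for all }y\in A.$$

For $Y=\mathbb R$ and $K=[0,\infty)$ this is the scalar equilibrium problem, which goes back to Ky Fan [5]. For $f(x,y)=F(y)-F(x)$ its solutions are the weakly efficient points of $F$ on $A$.

Blum and Oettli [1] solved the scalar problem for sums $f=g+h$ in which a monotone term $g$, upper semicontinuous in $x$ only along segments, is perturbed by a term $h$ that is upper semicontinuous in $x$. Kazmi [8] treated the vector case under continuity assumptions. Kassay and Miholca [7, Theorem 1] obtained a theorem containing both results, with essential quasimonotonicity in place of monotonicity. László [9] later studied such sums in a primal-dual framework based on Fan's KKM theorem [4] and a Minty-type result.

The proof in [7], like that in [1], has three stages. An auxiliary equilibrium problem is solved on a compact set by the KKM theorem. Its solution is shown to solve (VEP) on that set, and the conclusion is then extended to $A$. The argument works throughout with the relation "$\notin-\operatorname{int}K$". In general such relations can be neither added nor chained, so the estimates have to be combined one at a time.

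The purpose of this note is to give a simpler proof of the full theorem. We work with strict inequalities, which can be chained. If $x$ fails (VEP) at $y$, some vector lies strictly between $h(x,y)$ and $-g(x,y)$. Comparing each summand separately with this vector settles both the passage along a segment and the passage to a neighborhood, by a single chain of inequalities. Brouwer's theorem then gives a contradiction in one more line. No result of [7] is used.

Several ingredients are classical. The move along a segment is due to Minty [11]. The comparison of $h(x,z)$ with $g(z,x)$ and the use of the core come from Blum and Oettli [1] and appear in [7]. The combination of a partition of unity with Brouwer's theorem is the one used by Browder [3]. What this note adds is the shortcut through the intermediate vector, the removal of one diagonal hypothesis, and a shorter treatment of the reflexive case.

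Section 2 fixes the definitions. Section 3 proves the theorem and compares the proof with the original one. Section 4 deals with reflexive Banach spaces.

## 2 Preliminaries

We keep $X,Y,A,K$ as above, with $0\in K\neq Y$. The spaces need not be Hausdorff or locally convex, and $K$ need not be closed or pointed. For $v,w\in Y$ write

$$v\le w\iff w-v\in K,\qquad v<w\iff w-v\in\operatorname{int}K.$$

Since $K$ is a convex cone, $K+K\subset K$ and $K+\operatorname{int}K\subset\operatorname{int}K$. So these inequalities can be added and chained, and the result is strict if one of them is strict. They can also be multiplied by positive numbers.

**Definition 1** A function $F:A\to Y$ is *$K$-convex* if $F((1-t)x+ty)\le(1-t)F(x)+tF(y)$ for all $x,y\in A$ and $t\in[0,1]$. It is *$K$-concave* if $-F$ is $K$-convex.

By induction, the inequality extends to all finite convex combinations.

**Definition 2** ([10]) A function $F$ from a topological space to $Y$ is *$K$-upper semicontinuous* at $x$ if, for each neighborhood $V$ of $F(x)$, one has $F(u)\in V-K$ for all $u$ near $x$. It is *$K$-lower semicontinuous* at $x$ if $-F$ is $K$-upper semicontinuous there.

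We use this definition only with $V=v-\operatorname{int}K$, for which $V-K=V$. It then says that, for a fixed vector $v$, an inequality $F(x)<v$ persists near $x$ when $F$ is $K$-upper semicontinuous at $x$. Likewise, $v<F(x)$ persists near $x$ when $F$ is $K$-lower semicontinuous at $x$.

**Definition 3** ([7]) A bifunction $g:A\times A\to Y$ is *$K$-essentially quasimonotone* if $\sum_{i=1}^n\lambda_i g(z_i,u)\notin\operatorname{int}K$ for every convex combination $u=\sum_{i=1}^n\lambda_i z_i$ of points $z_i\in A$.

Finally, put $(a,y]=\{(1-t)a+ty:0<t\le1\}$. For a convex set $C\subset A$, the *core* $\operatorname{core}_A C$ consists of the points $a\in C$ such that $(a,y]$ meets $C$ for every $y\in A$. For $y\in C$ the requirement is automatic, so this agrees with the definition in [7].

The only substantial tool we need is Brouwer's theorem [2]: *every continuous map of the simplex $\Delta=\{\lambda\in\mathbb R^n:\lambda_i\ge0,\ \sum_i\lambda_i=1\}$ into itself has a fixed point.*

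## 3 Main results

From now on $f=g+h$. We begin with the local step.

**Lemma 1** *Let $g,h:A\times A\to Y$ satisfy:*

*(i) $g$ is $K$-convex and $K$-lower semicontinuous in its second argument, $g(x,x)\in K$ for all $x\in A$, and for all $x,y\in A$ the map $t\mapsto g((1-t)x+ty,y)$ on $[0,1]$ is $K$-upper semicontinuous at $0$;*

*(ii) $h$ is $K$-upper semicontinuous in its first argument and $K$-convex in its second, and $h(x,x)=0$ for all $x\in A$.*

*Let $x,y\in A$ with $f(x,y)<0$. Then for each sufficiently small $t>0$, the point $z=(1-t)x+ty$ satisfies $h(u,z)<g(z,u)$ for all $u$ in some neighborhood of $x$ in $A$.*

*Proof* Let $v$ be the midpoint of $h(x,y)$ and $-g(x,y)$, so that $h(x,y)<v<-g(x,y)$. For all small $t\in(0,1)$ we still have

$$(1-t)h(x,y)<v<-g(z,y),$$

on the left because $\operatorname{int}K$ is open, and on the right by the last condition in (i). Hence

$$h(x,z)\ \le\ t\,h(x,y)\ <\ \frac{t}{1-t}\,v\ <\ -\frac{t}{1-t}\,g(z,y)\ \le\ g(z,x).\tag{1}$$

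The two outer inequalities come from convexity: the first uses $h(x,x)=0$, and the last uses $0\le g(z,z)\le(1-t)g(z,x)+t\,g(z,y)$. By the semicontinuity of $h(\cdot,z)$ and of $g(z,\cdot)$, it follows that $h(u,z)<\frac{t}{1-t}v<g(z,u)$ for all $u$ near $x$. ∎

The next statement is [7, Theorem 1], except that $g(x,x)\in K\cap(-K)$ is weakened to $g(x,x)\in K$.

**Theorem 1** *Let $g,h:A\times A\to Y$ satisfy (i) and (ii) of Lemma 1, and let $g$ be $K$-essentially quasimonotone. Assume also:*

*(iii) $C\subset A$ is a nonempty compact convex set, and for each $x\in C\setminus\operatorname{core}_A C$ there is $a\in\operatorname{core}_A C$ with $g(x,a)+h(x,a)\in-K$.*

*Then there is $\bar x\in C$ such that*

$$g(\bar x,y)+h(\bar x,y)\notin-\operatorname{int}K\quad\text{for all }y\in A.$$

*Proof* Suppose that for each $x\in C$ there is $y\in A$ with $f(x,y)<0$. We can choose $y$ so that $(x,y]$ meets $C$. This is automatic if $x\in\operatorname{core}_A C$. Otherwise take $a$ from (iii); by convexity $f(x,\cdot)<0$ on $(a,y]$, so we may replace $y$ by a point of $(a,y]\cap C$. As $C$ is convex, the point $z$ of Lemma 1 now lies in $C$ for small $t$.

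By Lemma 1 and compactness, there are therefore points $z_1,\dots,z_n\in C$ and relatively open sets $U_1,\dots,U_n$ covering $C$ such that $h(u,z_i)<g(z_i,u)$ for $u\in U_i$.

The map $p:\Delta\to C$, $p(\lambda)=\sum_i\lambda_i z_i$, is continuous. Let $\beta_1,\dots,\beta_n$ be a continuous partition of unity on $\Delta$, with $\beta_i$ vanishing outside the open set $p^{-1}(U_i)$. By Brouwer's theorem, $(\beta_1,\dots,\beta_n):\Delta\to\Delta$ has a fixed point $\lambda$. The point $u=p(\lambda)$ lies in $U_i$ whenever $\lambda_i>0$, so

$$0=h(u,u)\le\sum_{i=1}^n\lambda_i h(u,z_i)<\sum_{i=1}^n\lambda_i g(z_i,u).\tag{2}$$

This contradicts the $K$-essential quasimonotonicity of $g$. ∎

*Remark 1* Compared with the proof in [7], the savings are the following.

- The chain (1) replaces the estimates (6)–(13) in [7, Lemma 4], including the separate limit argument by contradiction.
- The middle term of (1) also supplies the open sets. In [7] this step needs Tanaka's characterization of semicontinuity [12] and the fact that a sum of $K$-upper semicontinuous functions is $K$-upper semicontinuous. Here each function is compared with a constant, directly from Definition 2.
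- No rule for manipulating "$\notin-\operatorname{int}K$", such as [7, Lemma 1], is needed.
- Brouwer's theorem on a simplex takes the place of the KKM theorem in topological vector spaces.
- Coercivity enters only in the choice of $y$. Points of the core need no adjustment, which is why the hypothesis $g(x,x)\in-K$ disappears.

*Remark 2* A tool of the strength of Brouwer's theorem is unavoidable, because Theorem 1 implies it by a well-known argument (see, e.g., [6, Proposition 4.1]). Given a continuous map $T:\Delta\to\Delta$, take $A=C=\Delta$, $Y=\mathbb R$, $K=[0,\infty)$, $g=0$ and $h(x,y)=\langle x-Tx,\,y-x\rangle$. The conclusion at $y=T\bar x$ reads $-\|\bar x-T\bar x\|^2\ge0$.

The weaker diagonal condition does admit more bifunctions.

*Example 1* Let $X=A=\mathbb R$, $Y=\mathbb R^2$, $K=\mathbb R^2_+$, $h=0$ and $g(x,y)=(1+y^2-x^2,\ y^2-x^2)$. Conditions (i) and (ii) are clear. If $u=\sum_i\lambda_i z_i$ is a convex combination, the second component of $\sum_i\lambda_i g(z_i,u)$ is $u^2-\sum_i\lambda_i z_i^2\le0$, so $g$ is $K$-essentially quasimonotone. Condition (iii) holds with $C=[-1,1]$ and $a=0$, because $g(\pm1,0)=(0,-1)$. Thus Theorem 1 applies, although $g(x,x)=(1,0)\notin-K$.

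As observed in [7], two familiar conditions imply essential quasimonotonicity. Case (a) below contains [1, Theorem 1] and Kazmi's theorem, as stated in [7, Corollaries 2 and 1]. Case (b) is [7, Corollary 3].

**Corollary 1** *Let $g,h$ satisfy (i), (ii) and (iii). The conclusion of Theorem 1 holds in each of the following cases:*

*(a) $g(x,y)+g(y,x)\in-K$ for all $x,y\in A$;*

*(b) $g$ is $K$-concave in its first argument and $g(x,x)\in-K$ for all $x\in A$.*

*Proof* Let $u=\sum_i\lambda_i z_i$ be a convex combination in $A$, and put $s=\sum_i\lambda_i g(z_i,u)$. In case (a),

$$s\le\sum_{i,j}\lambda_i\lambda_j g(z_i,z_j)=\frac12\sum_{i,j}\lambda_i\lambda_j\big(g(z_i,z_j)+g(z_j,z_i)\big)\le0.$$

In case (b), $s\le g(u,u)\le0$. In either case $0<s$ would give $0\in\operatorname{int}K$, hence $K=Y$. So $g$ is $K$-essentially quasimonotone and Theorem 1 applies. ∎

## 4 The case of reflexive Banach spaces

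The second existence theorem of [7] replaces (iii) by a growth condition on $h$. Its proof there passes through a boundedness theorem for $K$-semicontinuous functions on compact sets [7, Lemma 7]. That theorem can be avoided, since a bound near a single point is enough. The concavity estimate below is the one behind [7, Lemma 6].

**Theorem 2** ([7, Theorem 2]) *Let $A$ be a nonempty closed convex subset of a reflexive Banach space $X$, and let $g,h:A\times A\to Y$ satisfy:*

*(a) $g$ is $K$-concave and weakly $K$-upper semicontinuous in its first argument, $K$-convex and weakly $K$-lower semicontinuous in its second, and $g(x,x)\in K\cap(-K)$ for all $x\in A$;*

*(b) $h$ is weakly $K$-upper semicontinuous in its first argument and $K$-convex in its second, and $h(x,x)=0$ for all $x\in A$;*

*(H) there are $a\in A$ and $e\in\operatorname{int}K$ such that for each $t>0$ there is $R>0$ with $h(x,a)\le-t\|x-a\|\,e$ whenever $x\in A$ and $\|x-a\|\ge R$.*

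*Then (VEP) has a solution for $f=g+h$.*

*Proof* Give $X$ the weak topology. Then (i) and (ii) hold, so by Corollary 1(b) it suffices to check (iii).

We have $g(a,a)\le0<e$, and every weak neighborhood of $a$ contains a ball about $a$. Hence there is $r>0$ such that $g(y,a)<e$ for all $y\in A$ with $\|y-a\|\le r$. Take $R\ge r$ as in (H) for $t=1/r$, and let $C=\{x\in A:\|x-a\|\le R\}$. This set is convex and weakly compact. Its points with $\|x-a\|<R$, including $a$, belong to $\operatorname{core}_A C$.

Now let $x\in C$ with $\|x-a\|=R$. Concavity and $0\le g(a,a)$ give

$$\frac rR\,g(x,a)\le g\Big(a+\frac rR(x-a),\,a\Big)<e.$$

Therefore $g(x,a)<\frac Rr e\le-h(x,a)$, which proves (iii). ∎
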